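# The Exponential Rate of the Satisfiability Probability in Convex Random CSPs, with Applications to $K$-SAT and $q$-COL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Above its threshold, a random $K$-SAT formula is satisfiable with exponentially small probability. We determine the exponent, at every density, for every random constraint satisfaction problem (CSP) with independent constraints that obeys the convexity condition of the interpolation method. The answer is a variational formula of Mézard–Parisi type.

It is derived from a formula for the fractional moments $\mathbb E Z^\theta$, $0<\theta<1$, of convex models with a Poisson number of hard or soft constraints. The proof is self-contained and rests on a concentration theorem for assignments sampled along a branching process.

As applications we obtain **(a)** the exponent for $K$-SAT, for every $K\ge2$, every density and every fraction $x<1$ of preassigned variables; **(b)** a closed form for $K\ge3$ and density at least $2^K$, which confirms the solution of the $K$-SAT PDE of Liu and Zhang in that range; and **(c)** the exponents for NAE-$K$-SAT and $q$-COL.

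## 1. Introduction

A $K$-SAT formula on $N$ Boolean variables is a conjunction of $m$ clauses, each a disjunction of $K$ literals. In the random model the $Km$ literals are drawn independently and uniformly from the $2N$ possibilities. The ratio $z=m/N$ is the density.

The location of the SAT/UNSAT transition is now known. Carenini [7] proved that a threshold exists for every $K\ge3$. Ding, Sly and Sun [12] identified it for large $K$, and Achlioptas and Vorobyev [2] did so for all $K\ge3$.

Beyond the threshold the satisfiability probability is exponentially small [1]. Its exponent counts the satisfiable formulas of each density, and the threshold is the point where this exponent leaves zero. Bayati, Gamarnik and Tetali [4] proved by subadditivity that the exponent exists. We know of no published proof of a formula for it when $K\ge3$.

Liu and Zhang [16] proposed to compute the exponent by adding a parameter. Let $P(i,m)$ be the probability that the formula has a solution in which the first $i$ variables are true, and put
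$$E(x,z)=\lim_{N\to\infty}\frac1N\ln P(\lfloor xN\rfloor,\lfloor zN\rfloor),\qquad 0\le x<1,\ z>0 .$$
This paper determines $E(x,z)$ on its whole domain, as a case of a theorem on general CSPs.

## 2. Motivation for Extending the $K$-SAT PDE

For a satisfiable formula, let $u$ be the fraction of literals that are false in every solution. One more clause destroys satisfiability with probability $u^K$. Preassigning one more random variable does so with probability $(u-x/2)/(1-x)$. If $u$ is concentrated, one therefore expects
$$\partial_zE=\ln(1-u^K),\qquad \partial_xE=\ln\frac{1-u-x/2}{1-x}.\tag{2.1}$$
The compatibility condition for (2.1) is the $K$-SAT PDE of [16], whose solution is
$$z=\frac{2(1-u^K)}{Ku^{K-1}}\ln\frac{1-u-x/2}{1-2u}.\tag{2.2}$$
Integrating (2.1) then gives the prediction
$$E(x,z)=z\ln(1-u^K)+(1-x)\ln\frac{1-x}{1-2u}-(2-2u-x)\ln\frac{1-u-x/2}{1-2u}.\tag{2.3}$$

This prediction cannot hold at every density. For $K=3$ and $x=0$, the root $u=2/5$ gives $z=4.284\ldots$ and the positive value $0.0077\ldots$, while the branch $u=0$ gives $0$. The true exponent is negative for all $z>4.2668$ [1].

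A complete answer has to overcome three difficulties.

- **(a)** The single number $u$ does not describe the solution set well enough.
- **(b)** The relevant formulas are exponentially rare, so theorems about typical formulas do not apply.
- **(c)** The constraints are hard, so the logarithm of the partition function may be infinite.

We treat (b) and (c) by using fractional moments. For (a), we replace $u$ by the joint statistics of several solutions, sampled at the leaves of a random tree. After a small perturbation these statistics do concentrate.

## 3. Contributions of this paper

There are three contributions.

1. **The satisfiability probability.** Theorem 6.1, the main result, gives the exponent for every convex CSP at every density. Convexity is defined in Subsection 4.2.
2. **Fractional moments.** Theorem 4.1 gives $\lim n^{-1}\ln\mathbb EZ^\theta$ for convex models with a Poisson number of constraints and all $0<\theta<1$. Its lower bound does not need convexity.
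3. **$K$-SAT.** Corollary 7.1 gives $E(x,z)$ for all $K\ge2$. Theorem 7.2 proves (2.3) for $K\ge3$ and $z\ge2^K$. We do not evaluate the variational formula between the threshold and $2^K$.

### Organization of the rest of the paper

- Fractional moments: Lemma 4.2 $\Rightarrow$ the upper bound in Theorem 4.1.
- Concentration: Lemma 5.2 $\Rightarrow$ Lemma 5.3 $\Rightarrow$ Theorem 5.1 $\Rightarrow$ the lower bound in Theorem 4.1.
- Satisfiability: Theorem 4.1 $\Rightarrow$ Theorem 6.1 $\Rightarrow$ the applications in Section 7.

## 4. Fractional Moments of the Partition Function

### 4.1 Introduction

Mézard and Parisi [18] predicted the typical free energy of diluted models, and Rivoire [23] extended their non-rigorous method to large deviations. Franz and Leone [13] and Panchenko and Talagrand [22] proved the upper bound on the typical free energy by interpolation. The matching lower bound was proved in 2026 by OpenAI [20] and by Panchenko [21]. These results concern $\mathbb E\ln Z$ at positive temperature. For fully connected Gaussian models, fractional moments were computed by Talagrand [25]; see also [8].

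Our upper bound is the interpolation of [13, 22], and our lower bound uses the cavity scheme of Aizenman, Sims and Starr [3]. From [20] we take three ideas: a fine grid of levels, marked Poisson perturbations that select tree shapes, and averaging over branching levels. The entropy identity in Lemma 5.2 is in the spirit of the pinning lemma [19, 10]. No result of these papers is assumed.

### 4.2 Notation and the moment formula

Let $\Omega$ be a set of $q<\infty$ values and let $K\ge2$. A *random constraint* is a random function $\psi:\Omega^K\to[0,1]$ whose law is invariant under permutations of the arguments. It is *hard* if its values lie in $\{0,1\}$.

An instance on $n$ variables, also called sites, consists of independent copies of $\psi$, each applied to $K$ independent uniform sites. The weight of $\sigma\in\Omega^n$ is the product of the constraints. Write $Z_n(\alpha)$ for the sum of the weights when the number of constraints is Poisson with mean $\alpha n$.

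For $J\ge1$ and probability measures $\rho_1,\dots,\rho_K$ on $\Omega^J$, put
$$Q_J(\rho_1,\dots,\rho_K)=\mathbb E\prod_{c=1}^J\big(1-\psi(v_1^c,\dots,v_K^c)\big),$$
where the $v_k\sim\rho_k$ are independent. The model is *convex* if $Q_J(\rho):=Q_J(\rho,\dots,\rho)$ is convex in $\rho$ for every $J$.

A *trial* $\pi$ of depth $r\ge0$ consists of exponents $a_1,\dots,a_r\in(0,1]$ and a measurable map $X:[0,1]^{r+1}\to\Omega$. An *input* is a copy $X(\xi_0,\dots,\xi_r)$ with its own independent uniform marks. The mark $\xi_l$ belongs to *level* $l$, and $\mathbb E_l$ integrates everything at that level.

Let $f\ge0$ be a function of finitely many inputs. The function may itself be random, and is then drawn at level $0$. Define
$$f_r=f,\qquad f_{l-1}=(\mathbb E_lf_l)^{a_l},\qquad \mathcal N(f)=\mathbb Ef_0 .$$
With $d\sim\mathrm{Poi}(K\alpha)$, independent constraints and independent inputs, put
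$$S_\alpha(\pi)=\mathcal N\Big(\sum_{s\in\Omega}\prod_{k=1}^d\psi_k(s,X_{k,2},\dots,X_{k,K})\Big),\qquad C(\pi)=1-\mathcal N\big(\psi(X_1,\dots,X_K)\big),\tag{4.1}$$
$$\Phi_\alpha(\pi)=\ln S_\alpha(\pi)+(K-1)\alpha\,C(\pi).\tag{4.2}$$

**Theorem 4.1 (Fractional moments).** *Let $\alpha>0$ and $0<\theta<1$. If the model is convex, then*
$$\lim_{n\to\infty}\frac1n\ln\mathbb EZ_n(\alpha)^\theta=\inf\{\Phi_\alpha(\pi):a_1\cdots a_r=\theta\}.$$
*Without convexity, the lower limit is still at least the infimum.*

### 4.3 A branching representation and the upper bound

A *system* consists of exponents $a_1,\dots,a_r$, independent random elements $\omega_0,\dots,\omega_r$, and a weight $W(\omega,\sigma)\ge0$. We regard $\sigma$ as part of level $r$, so $\mathbb E_r$ includes the sum over $\sigma$. Put
$$G_r=W,\qquad G_{l-1}=(\mathbb E_lG_l)^{a_l}.$$
The *value* of the system is $\mathbb EG_0$. It will always be positive and finite.

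The *chain* of the system draws the levels in order, level $l$ with density $G_l/\mathbb E_lG_l$. Write $\langle\cdot\rangle$ for its expectation, and $\langle\cdot\rangle_l$ for its expectation given levels $0,\dots,l$.

Let $f\ge0$ be a bounded function of $\sigma$ and of fresh independent marks, each assigned to a level. Inside the brackets, fresh marks keep their own law. Define
$$V_r[f]=f,\qquad V_l[f]=\langle V_{l+1}[f]\rangle_l^{\,a_{l+1}} .$$
Backward induction gives the following rule:
$$\text{multiplying $W$ by $f$ multiplies $G_l$ by $V_l[f]$ and the value by $\langle V_0[f]\rangle$.}\tag{4.3}$$

For $0<a\le1$, the function $1-(1-y)^a$ generates a probability law on $\{1,2,\dots\}$, the Sibuya law [24]. Form a random tree $T$ in which each vertex at level $l<r$ has a Sibuya$(a_{l+1})$ number of children. Run the chain and the fresh marks along $T$, independently in different children. Label the $J$ leaves in uniformly random order.

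**Lemma 4.2.** *If $0\le f\le2$ and the tree is rooted at level $l$, then*
$$1-V_l[f]=\Big\langle\prod_{\text{leaves}}(1-f)\Big\rangle_l ,$$
*where the bracket also averages over the tree.*

*Proof.* The claim is trivial for $l=r$. For $l<r$, put $y=\langle1-V_{l+1}[f]\rangle_l\in[-1,1]$. Then $1-V_l[f]=1-(1-y)^{a_{l+1}}$ is the mean of $y$ raised to the number of children. Apply induction to each child. ∎

Unless stated otherwise, $T$ is rooted at level $0$. The assignments $\sigma^1,\dots,\sigma^J$ at its leaves have the empirical law
$$\rho_T=\frac1n\sum_{i=1}^n\delta_{(\sigma_i^1,\dots,\sigma_i^J)} .$$

*Proof of the upper bound in Theorem 4.1.* Fix a trial with $a_1\cdots a_r=\theta$. For $\tau\in[0,1]$, let the weight be the product of three independent Poisson families of constraints, drawn at level $0$:

- mean $\tau\alpha n$, each acting on $K$ uniform sites;
- mean $(1-\tau)K\alpha n$, each acting on one uniform site and $K-1$ new inputs;
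- mean $\tau(K-1)\alpha n$, each acting on $K$ new inputs.

The recursion is multiplicative over independent factors. So the value is $S_\alpha(\pi)^n$ at $\tau=0$, and it is $e^{-(K-1)\alpha nC(\pi)}\,\mathbb EZ_n(\alpha)^\theta$ at $\tau=1$.

Let $\pi_T$ be the joint law of the values of one input at the leaves of $T$. Differentiate in the three Poisson means and use (4.3) and Lemma 4.2. The derivative of the logarithm of the value is
$$-\alpha n\big\langle Q_J(\rho_T)-KQ_J(\rho_T,\pi_T,\dots,\pi_T)+(K-1)Q_J(\pi_T)\big\rangle .$$
The expression in brackets is $Q_J(\rho_T)$ minus its tangent approximation at $\pi_T$, so it is nonnegative. Hence $\ln\mathbb EZ_n(\alpha)^\theta\le n\Phi_\alpha(\pi)$. ∎

## 5. Concentration along the Branching Process

### 5.1 Notation and statement

Fix $\theta\in(0,1)$. In this section the depth is $L$ and every exponent equals $a=\theta^{1/L}$. Put $\delta=1-a$, so that
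$$1-\theta\le\delta L\le\ln(1/\theta).$$
The number of leaves of $T$ is Sibuya$(\theta)$, whatever $L$ is.

A *probe of level* $l$ is a function $\varphi(s,\xi)\in[\frac12,\frac32]$ of a value $s\in\Omega$ and of finitely many independent finite-valued marks $\xi$, all at levels greater than $l$.

Let $\mathcal G$ be a finite set of probes of levels less than $L$. For each $\varphi\in\mathcal G$, of level $l$, create two *groups* of copies of $\varphi$. Group $g$ has size $\nu_g\sim\mathrm{Poi}(M)$, and each copy has a uniform site and its own marks. The size and sites of the first group are drawn at level $l$, and those of the second group at level $l+1$. Marks are drawn for all potential copies, so the levels stay independent.

Start from an instance with a Poisson number of constraints, drawn at level $0$. For each copy in group $g$ at site $i$, multiply the weight by $e^{t_g}\varphi(\sigma_i,\xi)$, where $t_g\in[0,1]$ is a parameter. The result is the *perturbed system*. Let $\bar\rho_T$ be the conditional mean of $\rho_T$ given level $0$ and $T$.

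**Theorem 5.1 (Concentration).** *For every $\eta>0$ there are $L,\mathcal G,M$, depending only on $\eta,\theta,q$, such that every perturbed system satisfies*
$$\int\big\langle\|\rho_T-\bar\rho_T\|_{\mathrm{TV}}\big\rangle\,dt\le\eta .$$

Below, $\operatorname{Av}$ averages over independent uniform sites $i,j$, and $\|\cdot\|$ is the $L^2$ norm over the chain and these sites. For a probe of level $l<L$, put
$$U(i)=\big\langle V_{l+1}[\varphi(\sigma_i,\xi)]\big\rangle_l,\qquad U(i,j)=\big\langle V_{l+1}[\varphi(\sigma_i,\xi)\varphi(\sigma_j,\xi')]\big\rangle_l ,$$
where $\xi,\xi'$ are fresh and independent. Both quantities lie in $[\frac14,\frac94]$.

### 5.2 Decorrelation of two sites

**Lemma 5.2.** *Given $L,\mathcal G,\eta$, there is an $M$ with the following property. In every perturbed system, all $t$ outside a set of measure $\eta/2$ satisfy*
$$\|U(i,j)-U(i)U(j)\|=O(\sqrt\delta)\quad\text{for all }\varphi\in\mathcal G,\tag{5.1}$$
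*with an absolute implied constant.*

*Proof.* Let $\varphi\in\mathcal G$ have level $l$, and let $\nu,\nu'$ be the sizes of its two groups. Weighting a Poisson family by its size amounts to adding one independent member. Apply this at level $l$ and use (4.3). For a bounded function $H$ of levels $0,\dots,l$ that is symmetric in the copies,
$$\langle\nu H\rangle=\mu\big\langle\operatorname{Av}_iU(i)^aH^{+i}\big\rangle .\tag{5.2}$$
Here $H^{+i}$ is evaluated with one more copy at site $i$, and $\mu=M\exp(t_ga^{L-l})\in[M,eM]$. In the same way,
$$\langle\nu(\nu-1)\rangle=\mu^2\langle\operatorname{Av}U(i,j)^a\rangle,\qquad \langle\nu'\rangle_l=\mu'\operatorname{Av}_iU(i),\tag{5.3}$$
with $\mu'\in[M,eM]$. In particular $\langle\nu_g\rangle\le5M$ for every group.

Let $\mathcal H$ be the logarithm of the value. Differentiating the recursion for $G_l$ gives
$$\partial_{t_g}\mathcal H=\theta\langle\nu_g\rangle,\qquad \partial^2_{t_g}\mathcal H=\theta\sum_{k=0}^La^{L-k}\big\langle(\langle\nu_g\rangle_k-\langle\nu_g\rangle_{k-1})^2\big\rangle\ge\theta^2\operatorname{Var}\nu_g ,\tag{5.4}$$
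where $\langle\cdot\rangle_{-1}=\langle\cdot\rangle$ and the variance is taken under the chain. Thus $\int_0^1\operatorname{Var}\nu_g\,dt_g\le5M/\theta$. Choose $M\ge\delta^{-2}$ so large that, outside a set of $t$ of measure $\eta/2$, every group has $\operatorname{Var}\nu_g\le\delta^4M^2$.

Fix such a $t$, and put $w=\langle\operatorname{Av}U(i)\rangle$. We claim that

1. $\|\operatorname{Av}_iU(i)-w\|=O(\delta^2)$;
2. $\big\langle\operatorname{Av}_i|\operatorname{Av}_jU(i,j)-wU(i)|\big\rangle=O(\delta^2)$;
3. $\langle\operatorname{Av}U(i,j)^a\rangle=\langle\operatorname{Av}U(i)^a\rangle^2+O(\delta^2)$.

The first estimate follows from the second identity in (5.3). For the second, take $H=|\operatorname{Av}_jU(j)-w|$ in (5.2). Adding a copy at $i$ changes $U(j)$ into $U(i,j)/U(i)$, and Cauchy–Schwarz bounds the left side of (5.2) by $O(\delta^2M)$. The third estimate follows from (5.2) with $H=1$ and the first identity in (5.3).

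Insert $y^a=y-\delta y\ln y+O(\delta^2)$ into estimate 3. By estimate 2, $\langle\operatorname{Av}U(i,j)\rangle=w^2+O(\delta^2)$. Dividing by $\delta$ gives
$$\langle\operatorname{Av}U(i,j)\ln U(i,j)\rangle=2w\langle\operatorname{Av}U(i)\ln U(i)\rangle+O(\delta).$$
Write $A=U(i,j)$ and $B=U(i)U(j)$. By estimate 2 and symmetry, the first term on the right equals $\langle\operatorname{Av}A\ln B\rangle+O(\delta^2)$. By estimate 1, $\langle\operatorname{Av}B\rangle=w^2+O(\delta^2)$. Therefore
$$\big\langle\operatorname{Av}\big(A\ln(A/B)-A+B\big)\big\rangle=O(\delta).$$
On $[\frac14,\frac94]^2$ the integrand is at least $(A-B)^2/5$. ∎

We next pass from (5.1) to ordinary covariances. For a bounded function $b(i)$ of the chain and a site, let $\operatorname{Cov}_l(b)$ be the matrix with entries
$$\langle b(i)b(j)\rangle_l-\langle b(i)\rangle_l\langle b(j)\rangle_l ,$$
and put $D(b)=\max_l\|\operatorname{Cov}_l(b)\|$. These matrices are positive semidefinite, and the Frobenius norm is monotone on such matrices. Together with Cauchy–Schwarz, this gives
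$$D\Big(\sum_kc_kb_k\Big)\le\Big(\sum_k|c_k|\Big)^2\max_kD(b_k),\qquad D(b)\le D(b')+4\|b-b'\|\ \text{ if }|b|,|b'|\le2 .\tag{5.5}$$

Let $\varphi$ be a probe of level $v$, and put $\varepsilon=\delta^{1/6}$. For $l<v$, let $\varphi^{(l)}$ be the following probe of level $l$. According to a new mark at level $v$, it equals $\varphi$ with probability $\varepsilon$ and equals $1$ otherwise.

**Lemma 5.3.** *Suppose (5.1) holds for every $\varphi^{(l)}$, and also for $\varphi$ if $v<L$. Then $b(i)=1-V_v[\varphi(\sigma_i,\xi)]$ satisfies $D(b)=O(\theta^{-2}\delta^{1/6})$.*

*Proof.* We may assume that $\delta$ is small and that $l<v$. Put
$$e(i,j)=V_v[\varphi(\sigma_i,\xi)\varphi(\sigma_j,\xi')]-(1-b(i))(1-b(j)).$$
Then $\|e\|=O(\sqrt\delta)$ if $v<L$, and $e=0$ if $v=L$.

Consider the probe $\varphi^{(l)}$. Averaged over the new marks, $1-V_v$ becomes $Y=\varepsilon b(i)$ for one site, and
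$$Y=\varepsilon b(i)+\varepsilon b(j)-\varepsilon^2\big(b(i)b(j)+e(i,j)\big)$$
for two sites. Apply the branching representation between levels $l+1$ and $v$. The number of descendants is Sibuya$(p)$, where $p=a^{v-l-1}\ge\theta$. Let $p_k$ be the probability of exactly two descendants with last common ancestor at level $k$. Then $2\sum_kp_k=p(1-p)$, and in both cases
$$1-U=p\langle Y\rangle_l+\sum_kp_k\big\langle\langle Y\rangle_k^2\big\rangle_l+O(\varepsilon^3).$$
Substituting the two expressions for $Y$ gives
$$\frac{U(i,j)-U(i)U(j)}{\varepsilon^2}=\Big(p^2\operatorname{Cov}_l(b)+2\sum_kp_k\langle\operatorname{Cov}_k(b)\rangle_l\Big)_{ij}+p\langle e(i,j)\rangle_l+O(\varepsilon).$$
The matrix in parentheses dominates $\theta^2\operatorname{Cov}_l(b)$. Hence $\theta^2\|\operatorname{Cov}_l(b)\|=O(\sqrt\delta/\varepsilon^2+\varepsilon)=O(\delta^{1/6})$. ∎

### 5.3 Proof of Theorem 5.1

Choose $J_0$ with $\Pr(J>J_0)\le\eta/4$. Fix $J\le J_0$ and $s_1,\dots,s_J\in\Omega$, and put $R=\rho_T(s_1,\dots,s_J)$. It suffices to make
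$$\big\langle\operatorname{Var}(R\mid\text{level }0,T)\,;\ T\text{ has }J\text{ leaves}\big\rangle\tag{5.6}$$
arbitrarily small, uniformly over all systems and parameters $t$ satisfying (5.1). The set $\mathcal G$ is specified in Step 4. Implied constants may depend on $J_0$ and $\theta$.

**Step 1: reduction to covariances.** Fix $T$. Call its leaves and branching vertices *nodes*. Let $v_y$ be the level of node $y$, and write $y'\prec y$ if $y'$ is a next node below $y$. Define
$$b^c(i)=\mathbf 1\{\sigma_i=s_c\}\ \text{ for leaf }c,\qquad b^y(i)=\prod_{y'\prec y}\langle b^{y'}(i)\rangle_{v_y}\ \text{ for branching }y .$$
Define $b^y(i,j)$ by the same recursion, starting from $b^c(i)b^c(j)$. Put
$$\Delta_y=\max_l\big\|\langle b^y(i,j)\rangle_l-\langle b^y(i)\rangle_l\langle b^y(j)\rangle_l\big\| .$$
All factors lie in $[0,1]$, so $\Delta_y\le D(b^y)+\sum_{y'\prec y}\Delta_{y'}$.

If $y$ is the node nearest the root, the first two conditional moments of $R$ are $\operatorname{Av}\langle b^y(i)\rangle_0$ and $\operatorname{Av}\langle b^y(i,j)\rangle_0$. So, given $T$, the mean conditional variance of $R$ is at most $\sum_yD(b^y)$.

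For a leaf, Lemma 5.3 with $\varphi=1-\frac12\mathbf 1\{s=s_c\}$ gives $D(b^c)=O(\delta^{1/6})$. It remains to treat branching nodes.

**Step 2: typical trees.** A vertex has one child with probability $a$. It has $k\ge2$ children with probability between $a\delta/k^2$ and $\delta$. So a given labelled tree with at most $J$ leaves and $k$ branching vertices has probability $\Theta(\delta^k)=\Theta(L^{-k})$, whatever the level of its root.

Let $h=\lfloor\gamma L\rfloor$, where $\gamma>0$ is small. Call $T$ *separated* if $v_{y'}\ge v_y+h$ whenever $y'\prec y$. Trees with $J$ leaves that are not separated have total probability $O(\gamma)$. For separated $T$, put
$$\operatorname{osc}(T)=\sum_{y'\prec y}\big\|\langle b^{y'}\rangle_{v_y+h}-\langle b^{y'}\rangle_{v_y}\big\| ,$$
where the sum runs over all such pairs of nodes.

The function $b^{y'}$ does not depend on $v_y$. Orthogonality of martingale increments gives $\sum_v\|\langle b^{y'}\rangle_{v+h}-\langle b^{y'}\rangle_v\|^2\le h$. Fix the shape of the tree and all other levels, sum over $v_y$, and apply Cauchy–Schwarz. This gives
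$$\mathbb E[\operatorname{osc}(T);\ T\text{ separated with }J\text{ leaves}]=O(\sqrt\gamma).\tag{5.7}$$

**Step 3: smoothing the branching levels.** Fix a separated $T$ and a branching node $y$ at level $v$, with $J'$ leaves below it. For two of these leaves, let $v_{cc'}$ be the level of their last common ancestor.

Let $T'$ be a new random tree rooted at level $v$. When it has $J'$ leaves, label them at random by the leaves below $y$, and define $v'_{cc'}$ likewise. Let $\mathcal B$ be the event that $T'$ has $J'$ leaves and $v_{cc'}\le v'_{cc'}<v_{cc'}+h$ for all pairs. On $\mathcal B$ each branching level can take $h$ values, so Step 2 bounds $\Pr(\mathcal B)$ below by a constant times $\gamma^J$. Running the chain along $T'$, put
$$\tilde b(i)=\Big\langle\prod_c\mathbf 1\{\sigma^c_i=s_c\}\ \Big|\ \mathcal B\Big\rangle_v .$$
We claim that
$$\|\tilde b-b^y\|\le\operatorname{osc}(T).\tag{5.8}$$

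Fix $T'\in\mathcal B$ and a node $w$ of $T$ at or below $y$. By separation, some vertex of $T'$ at level $v_w$ carries exactly the leaves of $w$. Let $\hat b^w$ be the conditional expectation, at that vertex, of the product over these leaves.

At level $v_w+h$, the nodes $w'\prec w$ correspond to distinct vertices of $T'$. Given everything up to that level, the expectation of the product has one factor $\langle\hat b^{w'}\rangle_{v_w+h}$ for each $w'$. Each branch has the law of the chain. Replacing these factors one at a time by $\langle b^{w'}\rangle_{v_w}$ gives
$$\|\hat b^w-b^w\|\le\sum_{w'\prec w}\Big(\|\hat b^{w'}-b^{w'}\|+\|\langle b^{w'}\rangle_{v_w+h}-\langle b^{w'}\rangle_{v_w}\|\Big).$$
Induction from the leaves, followed by averaging over $T'$, proves (5.8).

**Step 4: writing $\tilde b$ in terms of probes.** The indicator of $\mathcal B$ is a signed sum of $O(1)$ indicators of events
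$$\mathcal B'=\{T'\text{ has }J'\text{ leaves, and }v'_{cc'}\ge l_{cc'}\text{ for all pairs}\},\qquad v\le l_{cc'}\le L .$$
For such an event, let $\xi_{cc'}=\xi_{c'c}$ be independent uniform signs, drawn at level $l_{cc'}$. If $l_{cc'}=v$, set $\xi_{cc'}=1$ instead. The product of the values of $\xi_{cc'}$ at leaves $c$ and $c'$ has mean $\mathbf 1\{v'_{cc'}\ge l_{cc'}\}$.

For $0<\kappa\le1/(2J_0)$ and fixed signs $\beta_c$, define the probe of level $v$
$$\varphi_\beta(s,\xi)=1-\kappa\sum_c\beta_c\,\mathbf 1\{s=s_c\}\prod_{c'\ne c}\xi_{cc'} .$$
Expand $1-V_v[\varphi_\beta]$ by Lemma 4.2, multiply by $\prod_c\beta_c$, and average over $\beta$. Trees with fewer than $J'$ leaves contribute zero. For trees with exactly $J'$ leaves, only the terms that use each $c$ once survive. Larger trees contribute $O(\kappa^{J'+1})$. Thus
$$2^{-J'}\sum_\beta\Big(\prod_c\beta_c\Big)\big(1-V_v[\varphi_\beta(\sigma_i,\xi)]\big)=J'!\,\kappa^{J'}\Big\langle\mathbf 1_{\mathcal B'}\prod_c\mathbf 1\{\sigma_i^c=s_c\}\Big\rangle_v+O(\kappa^{J'+1}).$$
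So $\tilde b$ is uniformly within $O_\gamma(\kappa)$ of a linear combination of functions $1-V_v[\varphi_\beta]$, with total absolute coefficient $O_\gamma(\kappa^{-J})$.

Let $\mathcal G$ contain every probe required by Lemma 5.3 for these $\varphi_\beta$ and for the probes of Step 1, over all trees with at most $J_0$ leaves and all values $s_c$. This set is finite and does not depend on the system. For $\kappa$ small, (5.5), (5.8) and Lemma 5.3 give
$$D(b^y)\le4\operatorname{osc}(T)+O_\gamma\big(\kappa+\kappa^{-2J}\delta^{1/6}\big).$$
By Steps 1 and 2, the quantity (5.6) is $O(\sqrt\gamma)+O_\gamma(\kappa+\kappa^{-2J}\delta^{1/6})$. Choose $\gamma$, then $\kappa$, then $L$, and finally take $M$ from Lemma 5.2. ∎

### 5.4 The lower bound in Theorem 4.1

Let $\Phi_{\inf}$ be the infimum in the theorem. Fix $\eta$ and take $L,\mathcal G,M$ from Theorem 5.1. Let $\mathcal H_n(t)$ be the logarithm of the value of the perturbed system with $n$ sites and $\mathrm{Poi}(\alpha n)$ constraints. Each copy of a probe changes the weight by a factor in $[\frac12,5]$, and $M$ does not depend on $n$. So $\mathcal H_n(t)=\ln\mathbb EZ_n(\alpha)^\theta+O(1)$.

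As a reference, take the perturbed system on $n$ sites with mean $\alpha n\,(\frac n{n+1})^{K-1}$ constraints. This is the mean number of constraints in the $(n+1)$-site instance that avoid the last site.

The $n$-site system is the reference with a Poisson number of further constraints, of mean $(K-1)\alpha+O(1/n)$.

In the $(n+1)$-site system, discard the outcomes in which the last site carries a probe or occurs twice in one constraint. This only lowers the value. The first restriction amounts to placing the probes on $n$ sites and lowering each $t_g$ by $O(1/n)$, which costs $O(1/n)$ by (5.4). The second also costs $O(1/n)$. The number of constraints containing the last site once is Poisson with mean $K\alpha+O(1/n)$.

By (4.3), we conclude that
$$\mathcal H_{n+1}-\mathcal H_n\ge\ln\langle V_0[f_1]\rangle-\ln\langle V_0[f_2]\rangle-O(1/n).$$
Here $f_1$ is the function defining $S_\alpha$ in (4.1), and $f_2$ is a product of $\mathrm{Poi}((K-1)\alpha)$ constraints. In both, the inputs are replaced by the values of $\sigma$ at independent uniform sites, drawn at level $0$.

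Apply Lemma 4.2 to $f_1/q$ and $f_2$, noting that $V_0[f_1]=q^\theta V_0[f_1/q]$. Given the assignments at the leaves, the average over the new constraints and their sites is a function of $\rho_T$. This function is Lipschitz in total variation, with constant the mean number $K(K-1)\alpha$ of sites used. So replacing $\rho_T$ by $\bar\rho_T$ causes an error $O(\langle\|\rho_T-\bar\rho_T\|_{\mathrm{TV}}\rangle)$, with a constant depending only on $K,\alpha,q$.

For each $\omega_0$, define a trial $\pi(\omega_0)$ of depth $L$ with all exponents equal to $a$. An input chooses a uniform site at level $0$, runs its own copy of the chain from $\omega_0$, and returns the value at that site. Its law at the leaves of $T$ is exactly $\bar\rho_T$. After the replacement, the two brackets therefore become
$$\big\langle S_\alpha(\pi(\omega_0))\big\rangle\qquad\text{and}\qquad\big\langle e^{-(K-1)\alpha C(\pi(\omega_0))}\big\rangle .$$
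Their ratio is at least $e^{\Phi_{\inf}}$, because this holds for each $\omega_0$.

All four brackets are at least $e^{-K\alpha}$, since there may be no new constraint. So the errors pass to the logarithms. Integrating over $t$ and using Theorem 5.1 gives
$$\int(\mathcal H_{n+1}-\mathcal H_n)\,dt\ge\Phi_{\inf}-O_{K,\alpha,q}(\eta)-O(1/n).$$
Sum over $n$, divide by $n$, and let $n\to\infty$ and then $\eta\to0$. Convexity was not used. ∎

## 6. The Satisfiability Probability

Suppose now that the constraints are hard. A *list trial* is defined like a trial, except that $X$ takes values in the nonempty subsets of $\Omega$. There is no condition on the product of its exponents.

In (4.1), replace each argument of $\mathcal N$ by the indicator that it can be made positive by choosing a value from the list of each input. Write $\Phi^*_\alpha(\pi)$ for the resulting quantity (4.2), and put
$$\Psi(\alpha)=\inf_{\text{list trials }\pi}\Phi^*_\alpha(\pi).$$
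Let $P_n(m)$ be the probability that an instance with exactly $m$ constraints is satisfiable.

**Theorem 6.1 (Exponent of satisfiability).** *Let $\psi$ be hard, convex, and not almost surely identically zero. Then for every $\alpha>0$,*
$$\lim_{n\to\infty}\frac1n\ln\Pr(Z_n(\alpha)>0)=\Psi(\alpha).\tag{6.1}$$
*If $m/n\to z>0$, then*
$$\lim_{n\to\infty}\frac1n\ln P_n(m)=\inf_{\alpha>0}\Big\{\Psi(\alpha)+\alpha-z+z\ln\frac z\alpha\Big\}.\tag{6.2}$$

*Proof of (6.1).* We have
$$\Pr(Z>0)\le\mathbb EZ^\theta\le q^{\theta n}\Pr(Z>0).$$
A trial is a list trial with singleton lists, and for it $\Phi_\alpha\ge\Phi_\alpha^*$. By Theorem 4.1, the lower limit in (6.1) is at least $\Psi(\alpha)-\theta\ln q$. Let $\theta\to0$.

Conversely, take a list trial $\pi$ and append one level, with exponent $\epsilon$, at which each input chooses a uniform element of its list. This is a trial $\pi_\epsilon$. Theorem 4.1 bounds the upper limit by $\Phi_\alpha(\pi_\epsilon)$. Since $y^\epsilon\to\mathbf 1\{y>0\}$, dominated convergence gives $\Phi_\alpha(\pi_\epsilon)\to\Phi_\alpha^*(\pi)$ as $\epsilon\to0$. ∎

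*Proof of (6.2).* We use the interpolation of [4]. Split the sites into blocks of sizes $n_1$ and $n_2$. Suppose an instance has $J\ge1$ solutions, with empirical laws $\rho_1,\rho_2$ on the blocks. A uniform constraint destroys all of them with probability
$$Q_J\big(\tfrac{n_1}n\rho_1+\tfrac{n_2}n\rho_2\big)\le\tfrac{n_1}nQ_J(\rho_1)+\tfrac{n_2}nQ_J(\rho_2).$$
The right side is the same probability for a constraint placed inside block $k$ with probability $n_k/n$. Replace the constraints one at a time, and keep a single term of the resulting binomial sum. For $A(n,m)=P_n(m)\,n^m/m!$, this gives
$$A(n_1+n_2,m_1+m_2)\ge A(n_1,m_1)\,A(n_2,m_2).\tag{6.3}$$
Also $c^m\le P_n(m)\le1$ for $n\ge q$ and some $c>0$, as one sees by testing a balanced assignment.

Fix a small $\eta>0$ and a pair with $|m_0/n_0-z|\le\eta^2$. Decompose a large pair $(n,m)$ into $\lfloor(1-\eta)n/n_0\rfloor$ copies of $(n_0,m_0)$ and a remainder. Then (6.3) gives
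$$\liminf\frac1n\ln A(n,m)\ge\frac{1-\eta}{n_0}\ln A(n_0,m_0)-O(\eta).$$
So $n^{-1}\ln A(n,m)$ has a finite limit $f(z)$ as $m/n\to z$. By (6.3), $f$ is concave and $\ln A(n,m)\le nf(m/n)$ for $m\ge1$. Moreover $f(0+)=0$.

Since $e^{\alpha n}\Pr(Z_n(\alpha)>0)=\sum_mA(n,m)\alpha^m$ and $A(n,m)\le n^m/m!$, we get
$$\Psi(\alpha)+\alpha=\sup_{z>0}\{f(z)+z\ln\alpha\}.\tag{6.4}$$
Concave duality gives $f(z)=\inf_\alpha\{\Psi(\alpha)+\alpha-z\ln\alpha\}$. Stirling's formula then gives (6.2). ∎

## 7. Applications to CSPs

### 7.1 $K$-SAT with preassigned variables

After the preassignment, a clause is a constraint on the remaining $(1-x)N$ variables. Each of its literals is independently the constant true with probability $x/2$, the constant false with probability $x/2$, and a uniformly signed argument otherwise. Call this constraint $\psi_x$. It has
$$Q_J(\rho)=\Big(\frac x2+\frac{1-x}2\big(\rho(0,\dots,0)+\rho(1,\dots,1)\big)\Big)^K ,$$
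which is convex. Rounding $xN$ changes the probability of each outcome of a clause by a factor $1+O(1/N)$, so it does not affect exponents. Theorem 6.1 gives the following.

**Corollary 7.1.** *For $K\ge2$, $0\le x<1$ and $z>0$,*
$$E(x,z)=\inf_{\alpha>0}\Big\{\Psi_x(\alpha)+\alpha-z+z\ln\frac z\alpha\Big\},\qquad \Psi_x(\alpha)=(1-x)\inf_\pi\Phi^*_{\alpha/(1-x)}(\pi),$$
*where $\pi$ ranges over list trials and $\Phi^*$ is formed with $\psi_x$.*

Here $\Psi_x(\alpha)$ is the exponent, on the scale $N$, for $\mathrm{Poi}(\alpha N)$ clauses.

### 7.2 Derivation of the $K$-SAT PDE solution

A list trial of depth zero matters only through the probability $u\in[x/2,1/2]$ that a literal is forced to be false. Put $\lambda=K\alpha u^{K-1}/2$. For this trial, $(1-x)\Phi^*_{\alpha/(1-x)}$ equals
$$B(\alpha,u)=(1-x)\ln(2e^{-\lambda}-e^{-2\lambda})-x\lambda+(K-1)\alpha u^K .$$
For $u>0$, stationarity in $u$ reads
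$$u=\frac x2+(1-x)\frac{e^\lambda-1}{2e^\lambda-1},\qquad\text{that is,}\qquad\lambda=\ln\frac{1-u-x/2}{1-2u}.\tag{7.1}$$
At such a point $\partial_\alpha B=-u^K$, so stationarity in $\alpha$ in Corollary 7.1 reads $z=\alpha(1-u^K)$. These two equations give (2.2), and the stationary value is (2.3). Thus the solution of the $K$-SAT PDE describes the stationary trials of depth zero.

**Theorem 7.2.** *Let $K\ge3$, $0\le x<1$ and $z\ge2^K$. Then (2.3) holds, where $u$ is the largest root of (2.2) in $(x/2,1/2)$.*

*Proof.* We first check that this root has $\lambda\ge K$. The right side of (2.2) tends to infinity with $\lambda$. At $\lambda=K$ we have $2u\ge1-\beta$, where $\beta=1/(2e^K-1)$. Since $(K-1)2^K\beta<\frac12<(1-\beta)^K$, it follows that
$$1-u^K<1-(K-1)\beta\le(2u)^{K-1}.$$
So the right side of (2.2) is less than $2^K$ at $\lambda=K$, as required.

Put $\alpha=z/(1-u^K)$. It suffices to prove $\Psi_x(\alpha)\ge B(\alpha,u)$. Indeed, $\Psi_x(\alpha')+\alpha'$ is convex in $\ln\alpha'$ by (6.4), and it lies below the smooth function $B(\alpha',u)+\alpha'$. If the two touch at $\alpha$, both have slope $z$ there as functions of $\ln\alpha'$. The infimum in Corollary 7.1 is then attained at $\alpha$.

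*Counting covers.* Take $\mathrm{Poi}(\alpha N)$ clauses. Let $\zeta\in\{0,1,*\}^N$ extend the preassignment and have $(1-2u)N$ stars. We ignore rounding, which changes exponents by $o(N)$. Call a variable *set* if it is neither a star nor preassigned. A clause *supports* a variable if that variable supplies one true literal and all other literals are false.

Let $\mathcal A_\zeta$ be the event that $\zeta$ is a cover (see [17]): every clause has a true literal or at least two stars, and every set variable is supported. The number of forbidden clauses is Poisson with mean $(\alpha u^K+2\lambda(1-2u))N$. Each set variable has an independent $\mathrm{Poi}(\lambda)$ number of supports. Using (7.1),
$$\sum_\zeta\Pr(\mathcal A_\zeta)=\binom{(1-x)N}{(1-2u)N}\big(2-2e^{-\lambda}\big)^{(2u-x)N}e^{-(\alpha u^K+2\lambda(1-2u))N}=e^{NB(\alpha,u)+o(N)} .$$

The *backbone* of a satisfiable formula is the partial assignment that records the values shared by all solutions. Fix a small $\epsilon>0$. We show that, given $\mathcal A_\zeta$, with probability bounded away from zero the formula is satisfiable and its backbone differs from $\zeta$ in at most $2\epsilon N$ places. One formula has this property for at most $\sum_{j\le2\epsilon N}\binom Nj2^j$ choices of $\zeta$. Letting $\epsilon\to0$ will then finish the proof.

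*The stars.* In each clause without a true literal, keep the first two starred literals. This gives a random 2-CNF on the stars. Its density is at most
$$\alpha\binom K2(1-2u)(1-u)^{K-2}\le\frac{(K-1)\lambda}{(e^\lambda-1)(1-e^{-\lambda})^{K-2}}<1 .$$
A random 2-CNF of fixed density below $1$ is, with high probability, satisfiable [9, 14] and has $o(N)$ backbone variables [6]. Conditioning away repeated variables and repeated clauses costs a constant factor. Every solution of this 2-CNF extends $\zeta$ to a solution of the formula. So, with probability bounded away from zero, the formula is satisfiable and fewer than $\epsilon N$ stars are in its backbone.

*The set variables.* Given a solution, let $\mathcal D$ consist of the set variables on which it differs from $\zeta$. Write $|\mathcal D|=2uNy$. The set $\mathcal D$ has two properties.

1. It is *closed*: every support of a member of $\mathcal D$ has a variable of $\mathcal D$ in another position.
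2. No clause consists of two or more true literals on $\mathcal D$, with all its remaining literals false and outside $\mathcal D$. Truth here refers to $\zeta$.

For a fixed set, these properties concern disjoint classes of clauses, so they are independent given $\mathcal A_\zeta$. Let $H(y)=-y\ln y-(1-y)\ln(1-y)$ and $r=(1-y)^{K-1}$. The expected number of sets of size $2uNy$ with both properties is at most $e^{2uNF(y)}$, where
$$F(y)=H(y)+y\ln\frac{e^{\lambda(1-r)}-1}{e^\lambda-1}-\frac\lambda K\big(1-(1-y)^K-Kyr\big).\tag{7.2}$$
Dropping the last term, which is $O(y^2)$, gives a bound for the expected number of closed sets.

Appendix A shows that $F<0$ on $(0,1]$ and that $F(y)\le-cy$ near $0$ for some $c>0$. Hence, with high probability, every solution has $|\mathcal D|<\epsilon N$, and no closed set has size in $[\epsilon N,2\epsilon N]$.

A union of closed sets is closed. Add the sets $\mathcal D$ of all solutions one at a time. The size of the union cannot cross the interval $[\epsilon N,2\epsilon N]$, so it stays below $\epsilon N$. All remaining set variables are in the backbone, with the values given by $\zeta$. ∎

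**Remarks.**

- Theorem 7.2 gives the exponent of 3-SAT in closed form at every density $z\ge8$. The example in Section 2 shows that some restriction on $z$ is necessary.
- Coja-Oghlan, Krivelevich and Vilenchik [11] showed that typical satisfiable formulas of sufficiently large density have a single cluster. The proof above uses the same picture.
- In view of [2], one may expect trials of depth one to suffice at every density when $x=0$. We have not proved this.

### 7.3 Other SAT problems and $q$-COL

Theorem 6.1 applies at every density to each model below, since the displayed function is convex.

- **$q$-COL**, for every $q\ge2$: $Q_J(\rho)=\sum_v\rho(v)^2$.
- **$q$-colouring of $K$-uniform hypergraphs**: $Q_J(\rho)=\sum_v\rho(v)^K$.
- **NAE-$K$-SAT**: $Q_J(\rho)=\sum_v\big(\frac{\rho(v)+\rho(\bar v)}2\big)^K$, where $\bar v$ is the complement of $v$.
- **$(2+p)$-SAT** [5], with each clause independently of length $3$ with probability $p$: $Q_J(\rho)=(1-p)u^2+pu^3$, where $2u=\rho(0,\dots,0)+\rho(1,\dots,1)$.

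Giving a violated constraint the weight $e^{-\beta}$ multiplies $Q_J$ by $(1-e^{-\beta})^J$. So Theorem 4.1 also gives the fractional moments of these models, and of $K$-SAT, at every positive temperature.

## Appendix A. The function $F$ is negative

Let $\lambda\ge K\ge3$. The last two terms of (7.2) are nonincreasing in $\lambda$, so we may take $\lambda=K$. Then
$$F(y)=H(y)-\big(1-(1-y)^K\big)+y\ln\frac{1-e^{-K(1-r)}}{1-e^{-K}} .$$

**The range $y\ge1/K$.** The last term is nonpositive. If $y\ge\frac13$, then $1-(1-y)^K\ge\frac{19}{27}>\ln2$. If $0.3\le y<\frac13$, then $K\ge4$ and $1-(1-y)^K>0.75>\ln2$. If $y<0.3$, then $H(y)<0.62<1-e^{-1}\le1-(1-y)^K$. In each case $F(y)<0$.

**The range $0<y\le1/K$.** Put $w=\binom K2y$, so that $K(1-r)\le2w$. We use
$$1-e^{-2w}\le\frac{2w}{1+w},\qquad 1-(1-y)^K\ge y(K-w),\qquad H(y)\le y\Big(1-\ln y-\frac y2\Big).$$
These give
$$\frac{F(y)}y\le1-K+w-\frac y2+\ln\frac{K(K-1)}{(1-e^{-K})(1+w)} .$$
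The right side is convex in $y$, so it suffices to check the endpoints. At $y=0$ it is below $-0.15$ for $K=3$, and it decreases with $K$. At $y=1/K$ it equals
$$\ln\frac{2K(K-1)}{(K+1)(1-e^{-K})}-\frac{K-1}2-\frac1{2K}.$$
For $K=3,4,5$ this is below $-0.016$, $-0.037$ and $-0.19$, respectively. For $K\ge6$ it is below $\ln(2K)-(K-1)/2<0$. Hence $F(y)\le-cy$ on $(0,1/K]$ for some $c>0$. ∎

## References

1. D. Achlioptas and F. Vorobyev. The random $k$-SAT threshold is at most the survey propagation prediction. arXiv:2611.40512 (2026).
2. D. Achlioptas and F. Vorobyev. The random $k$-SAT threshold. arXiv:2612.21251 (2026).
3. M. Aizenman, R. Sims and S. Starr. Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B* 68 (2003).
4. M. Bayati, D. Gamarnik and P. Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. *Ann. Probab.* 41 (2013).
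5. G. Biroli, R. Monasson and M. Weigt. A variational description of the ground state structure in random satisfiability problems. *Eur. Phys. J. B* 14 (2000).
6. B. Bollobás, C. Borgs, J. Chayes, J. H. Kim and D. Wilson. The scaling window of the 2-SAT transition. *Random Structures Algorithms* 18 (2001).
7. G. Carenini. ECCC Report 2026/229 (2026).
8. H.-B. Chen, A. Guionnet, J. Ko, B. Lacroix-A-Chez-Toine and J.-C. Mourrat. One-sided large deviations for the ground-state energy of spin glasses. arXiv:2603.06368 (2026).
9. V. Chvátal and B. Reed. Mick gets some (the odds are on his side). *FOCS* (1992).
10. A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová. Information-theoretic thresholds from the cavity method. *Adv. Math.* 333 (2018).
11. A. Coja-Oghlan, M. Krivelevich and D. Vilenchik. Why almost all satisfiable $k$-CNF formulas are easy. *Analysis of Algorithms* (2007).
12. J. Ding, A. Sly and N. Sun. Proof of the satisfiability conjecture for large $k$. *Ann. of Math.* 196 (2022).
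13. S. Franz and M. Leone. Replica bounds for optimization problems and diluted spin systems. *J. Stat. Phys.* 111 (2003).
14. A. Goerdt. A threshold for unsatisfiability. *J. Comput. System Sci.* 53 (1996).

<!-- -->

16. C. Liu and B. Zhang. Concentration inequalities for branching random walks with applications to phase transitions in CSPs. arXiv:1601.04794.
17. E. Maneva, E. Mossel and M. Wainwright. A new look at survey propagation and its generalizations. *J. ACM* 54 (2007).
18. M. Mézard and G. Parisi. The Bethe lattice spin glass revisited. *Eur. Phys. J. B* 20 (2001).
19. A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19 (2008).
20. OpenAI. The Mézard–Parisi formula for diluted spin glasses. Preprint, github.com/openai/math (2026).
21. D. Panchenko. The Mézard–Parisi formula. arXiv:2610.39545 (2026).
22. D. Panchenko and M. Talagrand. Bounds for diluted mean-fields spin glass models. *Probab. Theory Related Fields* 130 (2004).
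23. O. Rivoire. The cavity method for large deviations. *J. Stat. Mech.* (2005), P07004.
24. M. Sibuya. Generalized hypergeometric, digamma and trigamma distributions. *Ann. Inst. Statist. Math.* 31 (1979).
25. M. Talagrand. Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis. *J. Stat. Phys.* 126 (2007).
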